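# BEYOND EXACT RESPONSE: THE INCENTIVE COST OF EVALUATING PRICED POLICIES FROM ONE LOG

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how accurately one log can evaluate priced lending menus when applicants optimize only approximately and experimental transfers are capped. Applicants have a $d$-dimensional hidden type with unknown bounded density, and may make any choice within $\eta$ of optimal. Outcomes depend arbitrarily on the type and through a finite basis on the contract. With $N$ applicants and transfer cap $H$, the minimax error over all menus of bounded size is $N^{-1/2}+\eta/H$, up to logarithms, in every dimension. A truthful interview attains it with at most $\lceil\log_2\log_2N\rceil$ questions, and most applicants answer only one. Its later questions depend on earlier answers, and this is necessary. Over all questionnaires without such dependence, including calibration menus, price lists, and selective trials, the minimax error has the additional term $(\eta^{(d+1)/2}/(NH))^{1/(d+2)}$. Both lower bounds also hold for selecting a policy, and for designs that adapt across applicants.

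## 1 INTRODUCTION

A lender comparing approval rules, required actions, and fees must predict who would take each offer and how those borrowers would perform. Vo et al. (2026) use local disclosure to learn a scalar cost sensitivity for this purpose. Anonymous (2026) shows that priced policies also depend on the absolute value of the loan, and constructs menus that label cells of hidden types. One log then evaluates a finite, predeclared policy class covered by those cells.

Both analyses assume exact maximization. Under that assumption, eliciting types costs almost nothing once offers can be designed freely. Shrinking a menu toward a single offer preserves every comparison, so a tiny stake reveals as much as a large one. This fails when applicants overlook small utility differences (Harrison, 1989; Chetty, 2012). A tolerance $\eta$ moves a single threshold by order $\eta$, but moves a report under a smooth revealing menu by order $\sqrt\eta$. A rollout is therefore precise about one policy, while full elicitation is imprecise about all of them.

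Can one log be precise about all policies at once, and how much money must be at stake? We answer both questions for menus whose approval probabilities, burdens, and prices all vary continuously.

- **The optimal rate.** Theorem 1 and Proposition 1 give minimax error $\widetilde\Theta(N^{-1/2}+\eta/H)$. The design uses rare follow-up questions with magnified incentives. Theorem 2 allows occasional large mistakes.
- **The cost of omitting follow-up.** Theorem 3 gives the minimax rate over all questionnaires that do not react to the applicant's answers, whatever their length or menu sizes. At $H=1$, reaching error of order $\eta$ takes $\eta^{-(d+3)/2}$ applicants instead of $\eta^{-2}$.
- **The budget.** Corollary 1 gives the least total stake for accuracy $\epsilon$. It is $\eta\epsilon^{-3}$ with follow-up and larger by $\max\{1,\sqrt\eta/\epsilon\}^{d-1}$ without it.

## 2 STRATEGIC OFF-POLICY EVALUATION WITH OPTIMIZATION FRICTIONS

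We work in one covariate stratum after initial rejection. Finitely many strata and the initially approved branch can be added by inverse propensity weighting, as in Anonymous (2026).

### 2.1 Problem formulation

**Offers and types.** An offer $(p,z)$ has approval probability $p\in[0,1]$ and contract $z=(b,t)$, with burdens $b\in[0,1]^{d-1}$ and transfer $t\in[-1,1]$. Exit is the offer $(0,0)$. An applicant with loan value $V$ and burden sensitivities $\Gamma$ has utility $Vp-\Gamma\cdot b-t$. Dividing by $V$ gives

$$u_x(p,z)=p-x\cdot z,\qquad x=(\alpha,\mu)=(\Gamma/V,\,1/V). \tag{1}$$

We take $d\ge2$. The case $d=2$ is the model of Anonymous (2026).

**Policies and outcomes.** The class $\Pi$ contains every menu of at most $m\ge1$ offers plus exit. Let $(p_\pi(x),z_\pi(x))$ be the best offer in $\pi$ for type $x$. Let $Y(z)\in[-1,1]$ be the potential outcome of an approved loan under contract $z$. The policy value is

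$$J(\pi)=\mathbb E\big[p_\pi(x)\,Y(z_\pi(x))\big]. \tag{2}$$

Taking $Y$ to be one, a default indicator, or a payoff gives approval mass, default mass, or bank value.

**Definition 1 (Interview).** *An interview has finitely many rounds and publicly known rules. In round $j$ the applicant picks from a compact menu that contains exit and has all transfers in $[-H,H]$. With probability $s_j$, her pick is implemented and the interview ends. With probability $a_j$, she is instead **measured**: she is approved under one of $L$ reference contracts $z^1,\dots,z^L$, drawn uniformly, and the interview ends. Otherwise the next round begins. The probabilities $s_j,a_j$ are fixed in advance.*

*A **chained** interview may let menus depend on her earlier picks. In a **fixed-form** interview, all menus are drawn beforehand, possibly at random, and shown one at a time.*

Lotteries over offers may be listed at their means. Fixed-form interviews thus include price lists and one-shot direct mechanisms. They also include the calibration menus of Anonymous (2026), after a common shift that makes exit free. The cap concerns menu offers only, since no pick affects which reference contract is assigned.

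The *loss* of a pick is the best expected utility attainable when it is made, minus the best attainable after it. This includes any gain from manipulating later menus.

**Assumption 1 (Population).** *Applicants are iid and independent of the lender's randomization. The type has an unknown density at most $\bar f$ on $Q=[1,2]^d$, where $\bar f\ge1$.*

**Assumption 2 (Friction).** *Every pick has loss at most $\eta$, a known bound. Response rules are otherwise unknown and may be correlated with types and outcomes.*

**Assumption 3 (Outcome basis).** *Applicants take a reference contract when approved under it. Known weights with $\sum_\ell\kappa_\ell(z)=1$ and $\sum_\ell|\kappa_\ell(z)|\le\bar\kappa$ satisfy*

$$\mathbb E[Y(z)\mid x]=\sum_{\ell=1}^L\kappa_\ell(z)\,\mathbb E[Y(z^\ell)\mid x]. \tag{3}$$

Equation 3 allows outcomes that are polynomial in burden and price, with arbitrary type-dependent coefficients. No smoothness in the type is required.

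**Objective.** A design assigns interviews to $N\ge4$ applicants, possibly using earlier applicants' records. For $\eta,H\in(0,1]$, define

$$\mathfrak R=\inf_{\text{design},\,\widehat J}\ \sup_{\text{population}}\ \mathbb E\sup_{\pi\in\Pi}|\widehat J(\pi)-J(\pi)|. \tag{4}$$

We write $\mathfrak R_{\rm ch}$ for chained and $\mathfrak R_{\rm ff}$ for fixed-form interviews. Constants $c,C>0$ depend only on $(d,m,L,\bar\kappa,\bar f)$.

Our upper bounds use one interview distribution, frozen in advance. Our lower bounds allow adaptation across applicants and reveal every outcome for free. They hold for the selection regret $\mathbb E[\sup_\pi J(\pi)-J(\widehat\pi)]$, whose minimax value is at most $2\mathfrak R$.

### 2.2 Policy value decomposition and the friction floor

Let $G_{\pi,o}$ be the set of types whose best offer in $\pi$ is $o=(p_o,z_o)$. Up to a null set, it belongs to the family $\mathcal G$ of intersections of $Q$ with at most $m$ halfspaces. By equation 3,

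$$J(\pi)=\sum_{o\in\pi}p_o\sum_\ell\kappa_\ell(z_o)M_\ell(G_{\pi,o}),\qquad M_\ell(G)=\mathbb E[\mathbf 1_G(x)Y(z^\ell)]. \tag{5}$$

It suffices to estimate these moments uniformly. The cap limits how well any interview can do so.

**Proposition 1 (Friction floor).** *Every design has worst-case selection regret at least $c\min\{1,\,N^{-1/2}+\eta/H\}$.*

Types with the same $\alpha$ whose values of $\mu$ differ by order $\eta/H$ can answer identically. As $H\to0$, this becomes the scale alias of Anonymous (2026).

Equation 2 defines the target by exact choices. Appendix A.3 shows, under mild regularity, that frictions at deployment change the value by only $O(\eta)$.

### 2.3 Learning hidden types through rare follow-up

Put $\gamma=1/(100d)$, $h=\gamma H$, and $z_0=(\gamma,\dots,\gamma,h)$. A *bet* is an affine function $\beta$ on $\mathbb R^d$ with $|\beta(0)|\le1/4$, $|\partial_i\beta|\le\gamma$ for $i<d$, and $|\partial_d\beta|\le h$. We identify it with the offer

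$$\big(\tfrac12+\beta(0),\ z_0-\nabla\beta\big),\qquad\text{whose utility is } u_x(\tfrac12,z_0)+\beta(x). \tag{6}$$

This offer respects the cap, pays no subsidy, and gives every type utility at least $1/5$.

Fix radii $r_0=\sqrt d$ and $r_j\le r_{j-1}/2$, and weights $1=g_1>\dots>g_k>g_{k+1}=0$. Let $y_0$ be the centre of $Q$. Round $j\le k$ proceeds as follows.

1. The applicant picks a report $y_j\in Q$ with $|y_j-y_{j-1}|\le r_{j-1}$. It corresponds to the bet
$$\beta(x)=\frac{hg_j}{2r_{j-1}}\big(|x-y_{j-1}|^2-|x-y_j|^2\big). \tag{7}$$
Picking exit counts as the report $y_j=y_{j-1}$.
2. The pick is implemented with probability $1/4$. If $j<k$, the interview continues with probability $r_j/r_{j-1}$. Otherwise she is measured.

Equation 7 defines a bet because $|\nabla\beta|\le h$ and $|\beta(0)|\le2\sqrt d\,h$. A follow-up rewards corrections, which invites an early lie. Making it as rare as it is steep removes that incentive.

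**Lemma 1 (Truthful magnification).** *If $|x-y_{j-1}|\le r_{j-1}$, reporting $x$ from round $j$ onward is optimal. A pick with report $y_j$ has loss at least*

$$\frac{h(g_j-g_{j+1})}{8r_{j-1}}\,|x-y_j|^2. \tag{8}$$

## 3 THE CHAINED ESTIMATOR

### 3.1 Region moments

Let $E_j$ be the event that the applicant is measured in round $j$ or later. Its probability is known. We define $\widehat M_\ell(G)$ as the sample average of

$$W=L\,\mathbf 1\{\text{measured at }z^\ell\}\,Y(z^\ell)\left[\frac{\mathbf 1_{E_1}}{\mathbb P(E_1)}\mathbf 1_G(y_0)+\sum_{j=1}^k\frac{\mathbf 1_{E_j}}{\mathbb P(E_j)}\big(\mathbf 1_G(y_j)-\mathbf 1_G(y_{j-1})\big)\right]. \tag{9}$$

The $j$th correction has weight of order $1/r_{j-1}$. When reports are accurate, it vanishes unless $x$ lies within $r_{j-1}$ of a facet of $G$, an event of probability $O(r_{j-1})$. Each round therefore adds only a constant to the variance, although the interview does not know $G$.

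### 3.2 Uniform evaluation and selection

We obtain $\widehat J$ by substituting into equation 5, after rounding regions as in Appendix A.1.

**Theorem 1 (Optimal evaluation from one log).** *Under Assumptions 1 through 3, for every $k\ge1$, one chained interview with at most $k$ rounds achieves*

$$\mathbb E\sup_{\pi\in\Pi}|\widehat J(\pi)-J(\pi)|\le C\left[\sqrt{\frac{k\log N}{N}}+\Big(\frac\eta H\Big)^{1-2^{-k}}\right], \tag{10}$$

*where $C$ is polynomial in $(d,m,L,\bar\kappa,\bar f)$. With $k=\lceil\log_2\log_2N\rceil$ and Proposition 1,*

$$c\min\Big\{1,\frac1{\sqrt N}+\frac\eta H\Big\}\le\mathfrak R_{\rm ch}\le C\left[\sqrt{\frac{\log N\log\log N}{N}}+\frac\eta H\right]. \tag{11}$$

The guarantee covers any policy chosen after seeing the log. Running the same interview on $\alpha$ alone, with $\gamma$ in place of $h$ in equation 7, needs no menu transfers. It evaluates all zero-price policies with error $\widetilde O(N^{-1/2}+\eta)$.

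A hard bound on losses excludes occasional careless answers. A logarithmic number of rounds accommodates them.

**Theorem 2 (Frictions bounded in mean).** *Replace Assumption 2 by the requirement that the loss in each round has mean at most $\eta$, conditional on $x$ and on reaching that round. One chained interview with $O(\log N)$ rounds has expected uniform error at most*

$$C\left[\frac{\log N}{\sqrt N}+\frac\eta H\log^2N\right].$$

### 3.3 The fixed-form information gap

Could a sufficiently elaborate questionnaire replace follow-up? The next theorem determines exactly what it can achieve.

**Theorem 3 (Fixed-form minimax rate).** *Under Assumptions 1 through 3, let*

$$\epsilon_*=\min\left\{1,\ \frac1{\sqrt N}+\frac\eta H+\Big(\frac{\eta^{(d+1)/2}}{NH}\Big)^{1/(d+2)}\right\}. \tag{12}$$

*Then $c\,\epsilon_*/\sqrt{\log N}\le\mathfrak R_{\rm ff}\le C\epsilon_*\log^3N$. The lower bound holds for selection regret, already for $m=1$, and for any number of rounds and offers. The upper bound uses two rounds.*

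To see the exponent, fix an accuracy $\epsilon<\sqrt\eta$. A stake $H$ supports about $H\epsilon/\eta$ threshold questions of that accuracy. A smooth report locates $\alpha$ within $\sqrt\eta$, so one threshold direction serves all policy boundaries within angle $\epsilon/\sqrt\eta$. There are $(\sqrt\eta/\epsilon)^{d-1}$ such directions, and each needs $\epsilon^{-2}$ answers.

For the lower bound, applicants respond by a logit rule on the convex hull of each menu. Their Fisher information $I(x)$ is then the Hessian of a convex function whose gradient is confined by the stakes. This bounds both $\int\det I$ and $\int I_{dd}$. We show that the information about a thin band of profitable borrowers, with unknown position and slope, is controlled by the geometric mean of two such integrals. Appendices C and D give the proofs.

### 3.4 Budget-aware interview design

The *exposure* $NH$ bounds the total transfer under implemented menu offers. It corresponds to the relative-transfer part of the hard budget in Anonymous (2026). Solving equations 11 and 12 for $N$ and $H$ gives the following.

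**Corollary 1 (Least exposure).** *Let $\eta\le\epsilon\le c$. Up to logarithmic factors, chained interviews attain error $\epsilon$ if and only if $N\gtrsim\epsilon^{-2}$ and $H\gtrsim\eta/\epsilon$. Fixed-form interviews do so if and only if, in addition, $NH\gtrsim\eta^{(d+1)/2}\epsilon^{-(d+2)}$. The least exposures are respectively*

$$\frac{\eta}{\epsilon^3}\qquad\text{and}\qquad\frac{\eta}{\epsilon^3}\max\Big\{1,\frac{\sqrt\eta}{\epsilon}\Big\}^{d-1}. \tag{13}$$

Follow-up thus gives a polynomial saving precisely when the desired accuracy is polynomially finer than $\sqrt\eta$.

## 4 A WORKED COMPARISON

Take $H=1$ and ask for error of order $\eta$, the best that Proposition 1 permits. Table 1 follows from the theorems. No simulations are used.

Table 1: Applicants needed, up to logarithmic factors.

| Design | $d=2$ | General $d$ |
|---|---|---|
| Best fixed-form interview | $\eta^{-5/2}$ | $\eta^{-(d+3)/2}$ |
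| Chained interview | $\eta^{-2}$ | $\eta^{-2}$ |

Again ignoring logarithms, every applicant in the chained interview gives a report accurate to $\eta^{1/2}$. A fraction $\eta^{1/2}$ refine it to $\eta^{3/4}$, a fraction $\eta^{3/4}$ refine it to $\eta^{7/8}$, and so on. The expected number of questions tends to one as $\eta\to0$.

## 5 RELATED WORK

**Strategic evaluation and menus.** Vo et al. (2026) prove consistency under a parametric scalar type. Anonymous (2026) introduces the priced model, the reusable log, and the budget question studied here. Castiglioni et al. (2026) learn a multivariate distribution function from $\widetilde O(\epsilon^{-3})$ orthant queries. Dai et al. (2026) obtain $\widetilde O(\epsilon^{-2})$ in one dimension with menus that implement interval queries, using negligible stakes. These guarantees assume exact responses. The probes in Appendix D use the variance saving of rare intervals found in Dai et al. (2026) and Anonymous (2026).

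**Elicitation.** Combining a truthful report with randomized treatment is the idea of selective trials (Becker et al., 1964; Chassang et al., 2012). Camara et al. (2025) study elicitation when learning one's value is costly, without budget or sample constraints. Chained questions are known to invite manipulation (Harrison, 1986). Echenique & Prasad (2019) and Zuo (2026) design adaptive procedures that learn one strategic agent's type. Our bets are a market scoring rule (Hanson, 2003), and decreasing weights are a known deterrent to bluffing (Dimitrov & Sami, 2008). Equation 9 is a randomized multilevel estimator (Giles, 2008; Rhee & Glynn, 2015). What we add is that one continuation schedule gives both truthfulness and bounded variance, and that the resulting rate is optimal.

**Lower bounds.** Averaging a $\chi^2$ divergence over perturbations is standard under communication constraints (Acharya et al., 2020). Here messages are unrestricted, and the constraint must be derived from incentives. The exponential families we use for this appear in Kalai & Vempala (2006) and Bubeck & Eldan (2015).

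## 6 CONCLUSION AND DISCUSSION

One frozen log can evaluate every bounded-size priced menu at a nearly parametric rate, down to a floor equal to friction divided by stake. Reaching that floor with the fewest applicants requires questions that depend on earlier answers.

The results use linear expected utility with known burdens, a bounded type density, and a finite outcome basis. Friction is measured when a question is faced. An applicant who treated a follow-up carelessly because it had been unlikely would fall outside the model. The exact logarithmic factors and the optimal rate for each fixed number of chained rounds remain open.

## A PROOFS FOR THE MODEL

### A.1 Reduction to finitely many regions

Integrating along the largest coordinate of the unit normal gives, for any hyperplane,

$$\mathbb P(x\text{ is within distance }r\text{ of the hyperplane})\le2\sqrt d\,\bar f\,r. \tag{14}$$

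Take the hyperplanes defining $G\in\mathcal G$ that meet $Q$, written with unit normals, and round their coefficients to multiples of $1/(dN)$. Each affine function changes by at most $3/N$ on $Q$, so $M_\ell(G)$ changes by at most $C/N$. The rounded regions form a family $\mathcal G_N$ of size at most $N^C$.

We estimate moments only on $\mathcal G_N$ and clip the estimates to $[-1,1]$. If all their errors are at most $\delta$ with probability at least $1-1/N$, equation 5 bounds the expected uniform error by $C(\delta+1/N)$.

Below, "with high probability" means with failure probability at most $N^{-C'}$, for a constant $C'$ large enough to permit these union bounds.

### A.2 Proof of Proposition 1

Let $x$ be uniform on $Q$. Let $Y\in\{-1,1\}$ be the same under every contract and independent of the response rule given $x$. Equation 3 holds because the weights sum to one.

Consider two populations with the same response rule and $\mathbb E[Y\mid x]=\pm\psi(x)$. Then $J_-=-J_+$, and the menu containing only exit has value zero. The two regrets of any policy therefore sum to at least $\sup J_+$. The two expected regrets sum to at least $(1-\mathrm{TV})\sup J_+$, where TV is the total variation distance between the logs.

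First take $\psi\equiv1/(8\sqrt N)$. Pinsker's inequality gives $\mathrm{TV}\le1/2$, and the offer $(1,0)$ gives $\sup J_+=\psi$.

Next put $w=\min\{1,\eta/(4H)\}$. Changing $\mu$ by at most $w$ changes the expected utility of any continuation strategy by at most $Hw$, apart from a measurement term common to all strategies. Every loss therefore changes by at most $2Hw\le\eta/2$. Let all types $(\alpha,\mu)$ with $\mu\le1+w$ follow one rule that has loss at most $\eta/2$ for $(\alpha,1)$. Other types follow any admissible rule.

Set $\psi=1/2$ for $\mu\le1+w/2$, $\psi=-1/2$ for $1+w/2<\mu\le1+w$, and $\psi=0$ elsewhere. Given the picks, $Y$ is a fair sign in both populations, so $\mathrm{TV}=0$. The offer with $b=0$, $t=1/2$, and $p=(1+w/2)/2$ attracts exactly the types with $\mu\le1+w/2$. Hence $\sup J_+\ge w/8$. □

### A.3 Frictions at deployment

Suppose the weights $\kappa_\ell$ are Lipschitz and equation 3 also holds conditional on the response rule. The conditional expected payoff of an offer is then Lipschitz in $(p,z)$. In this subsection, $C$ also depends on that Lipschitz constant.

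Fix two offers of a deployed menu whose contracts are at distance $\Delta$. If an applicant picks one while the other is best, their utilities differ by at most $\eta$. By equation 14, this has probability at most $\min\{1,C\eta/\Delta\}$. It also forces the approval probabilities, and hence the payoffs, to differ by at most $C(\eta+\Delta)$. Multiplying these bounds and summing over pairs shows that the value changes by at most $C\eta$. □

## B PROOFS FOR CHAINED INTERVIEWS

### B.1 Proof of Lemma 1

Picking exit is worse than picking the zero bet and has the same continuation, so it suffices to consider bets. Given round $j$, round $i\ge j$ is reached with probability $r_{i-1}/r_{j-1}$. Up to a term independent of the reports, the expected utility of $y_j,\dots,y_k$ is

$$\frac h{8r_{j-1}}\sum_{i=j}^kg_i\big(|x-y_{i-1}|^2-|x-y_i|^2\big)=\frac h{8r_{j-1}}\Big[g_j|x-y_{j-1}|^2-\sum_{i=j}^k(g_i-g_{i+1})|x-y_i|^2\Big].$$

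Every term of the last sum is nonnegative. The feasible reports $y_j=\dots=y_k=x$ make all of them zero. Keeping the term $i=j$ gives equation 8. □

### B.2 Concentration

Let $y_1,\dots,y_k$ be the reports the applicant would give if never stopped. Together with her type and outcomes, they are independent of the stopping and measurement draws.

**Lemma 2.** *Suppose $r_k\ge\sqrt{\log N/N}$, and $\mathbb P(\mathbf 1_G(y_j)\ne\mathbf 1_G(x))\le Cr_j$ for all $G\in\mathcal G$ and $0\le j\le k$. Then the expected uniform error is at most $C(r_k+\sqrt{k\log N/N})$.*

*Proof.* By independence and telescoping, $\mathbb EW=\mathbb E[Y(z^\ell)\mathbf 1_G(y_k)]$. The bias is thus at most $Cr_k$.

Round $j$ is reached with probability $r_{j-1}/r_0$ and then ends in measurement with probability at least $1/4$. Hence $\mathbb P(E_j)\ge r_{j-1}/(4\sqrt d)$ and $|W|\le C/r_k$.

Let $T_j$ be the $j$th term of the sum in equation 9. For $i\le j$ we have $E_j\subseteq E_i$, so

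$$\mathbb E|T_iT_j|\le\frac{\mathbb P(\mathbf 1_G(y_j)\ne\mathbf 1_G(y_{j-1}))}{\mathbb P(E_i)}\le C\frac{r_{j-1}}{r_{i-1}}\le C2^{i-j}.$$

The term containing $y_0$ alone is bounded by four. Therefore $\mathbb EW^2\le Ck$. With high probability, Bernstein's inequality bounds the deviation by $C(\sqrt{k\log N/N}+\log N/(Nr_k))$. The last term is at most $Cr_k$, and Appendix A.1 completes the proof. □

### B.3 Proof of Theorem 1

Let $\lambda$ be the smallest number with $\lambda\ge16\eta/h$ and $\lambda^{1-2^{-k}}\ge\sqrt{\log N/N}$. If $\lambda>1/16$, equation 10 holds with $\widehat J=0$.

Otherwise replace $k$ by $\min\{k,\lceil\log_2\log_2(1/\lambda)\rceil\}$. This multiplies $\lambda^{1-2^{-k}}$ by a factor in $[1,2]$. It also ensures $2^{k+1}\lambda\le4\lambda\log_2(1/\lambda)\le1$. Set

$$\rho=\frac{\sqrt d}{2^{k+1}\lambda}\ge1,\qquad r_j=2^{k+1-j}\lambda\,\rho^{2^{-j}},\qquad g_j=1-2^{j-1-k},$$

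and divide all $g_j$ by $g_1\le1$. Then $r_0=\sqrt d$, $r_j\le r_{j-1}/2$, $r_j^2=2^{k-j}\lambda r_{j-1}$, and $g_j-g_{j+1}\ge2^{j-1-k}$.

If $|x-y_{j-1}|\le r_{j-1}$, Lemma 1 and Assumption 2 give

$$|x-y_j|^2\le\frac{16\eta}h\,2^{k-j}r_{j-1}\le r_j^2.$$

By induction $|x-y_j|\le r_j$ for all $j$. Equation 14 now gives the disagreement bound required by Lemma 2. Since $k+1\le2^k$,

$$\lambda^{1-2^{-k}}\le r_k\le2\sqrt d\,\lambda^{1-2^{-k}}.$$

Lemma 2 proves equation 10. Every constant used is polynomial in the stated parameters.

Now take $k=\lceil\log_2\log_2N\rceil$. The quantity $(\eta/H)^{1-2^{-k}}$ is at most $2\eta/H$ if $\eta/H\ge1/N$, and at most $N^{-1/2}$ otherwise. This gives equation 11. □

### B.4 Proof of Theorem 2

Put $\lambda=16\eta/h$ and $r_j=2^{-j}\sqrt d$. Let $k$ be the largest integer with $r_k\ge\sqrt{\log N/N}+\lambda\log^2N$. If $k<1$, the claim is trivial. Otherwise $k\le C\log N$, and we set $g_j=1-(j-1)/k$.

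Let $j^*$ be the first round with $|x-y_j|>r_j$, if there is one. Lemma 1 applies in that round, so Markov's inequality gives

$$\mathbb P(j^*=i\mid x)\le\frac{8k\eta\,r_{i-1}}{h\,r_i^2}=\frac{k\lambda}{r_i}.$$

On $\{j^*=i\}$, every report from round $i$ onward is within $r_{i-1}+\sum_{l\ge i}r_{l-1}\le3r_{i-1}$ of $x$. By equation 14,

$$\mathbb P(\mathbf 1_G(y_j)\ne\mathbf 1_G(x))\le Cr_j+\sum_{i\le j}Cr_{i-1}\frac{k\lambda}{r_i}\le C(r_j+k^2\lambda)\le Cr_j.$$

Lemma 2 and the maximality of $k$ finish the proof. □

## C PROOF OF THE LOWER BOUND IN THEOREM 3

By Proposition 1, we may assume that $\eta\le H$ and that the third term of equation 12 exceeds $N^{-1/2}$. Then $\eta^{(d-1)/2}\ge N^{-d/2}$, so $\eta\ge N^{-2}$. Put $\tau=\eta/(C_0\log N)$ for a large constant $C_0$.

As in Appendix A.2, $x$ is uniform and $Y$ is a sign that does not depend on the contract. Given $x$, it has mean $\psi(x)$ and is independent of the responses.

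### C.1 A response rule

In a fixed-form interview, the loss in round $j$ is $s_j$ times the utility shortfall within that round's menu. Choose a finite subset $F_j$ of the menu that contains, for every type, an offer with shortfall at most $\eta/2$.

Independently across rounds, the applicant draws $\zeta_j\in\operatorname{conv}F_j\subset\mathbb R^{d+1}$ with density proportional to $\exp(s_ju_x(\zeta_j)/\tau)$. The base measure is Lebesgue measure on the affine hull. A fixed triangulation writes $\zeta_j$ as a convex combination of at most $d+2$ points of $F_j$. The *ideal rule* picks the point of largest weight. The *actual rule* does the same, but substitutes the best offer whenever that pick would lose more than $\eta$. The actual rule satisfies Assumption 2.

Let $\Delta_j=s_j(\max_{F_j}u_x-u_x(\zeta_j))$. The ideal pick loses at most $\eta/2+(d+2)\Delta_j$. Contracting the hull by one half about a maximizer halves $\Delta_j$. A change of variables then gives $\int e^{-\Delta_j/(2\tau)}\le2^{d+1}\int e^{-\Delta_j/\tau}$, that is, $\mathbb Ee^{\Delta_j/(2\tau)}\le2^{d+1}$. A substitution in a given round therefore has probability at most

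$$2^{d+1}\exp\Big(-\frac{\eta}{(4d+8)\tau}\Big).$$

Let $S$ be the sum of $s_j$ over the rounds reached. Its mean is the probability that a pick is implemented, so $\mathbb ES\le1$. Round $j$ is reached with probability at most $\exp(-\sum_{i<j}s_i)$, so

$$\mathbb P(S>u+1)\le e^{-u}. \tag{15}$$

Utilities are bounded, so substitutions occur only in rounds with $s_j\ge c\eta$. The expected number of such rounds reached is at most $C/\eta\le CN^2$ per applicant. For large $C_0$, the ideal and actual logs are thus within total variation $1/10$ under every $\psi$.

We analyze the ideal rule and also reveal all the $\zeta_j$ to the lender.

### C.2 Stakes limit resolution

Condition on one applicant's menus and stopping round, which are independent of her type. Let $P_x$ be the density of her draws $\zeta=(\zeta_j)$, and let $\bar P=\int_QP_x\,dx$. Write $Q'=[5/4,7/4]^d$ and $x^+=x+\epsilon e_d$.

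**Lemma 3.** *For every $\epsilon>0$,*

$$\int_{\{x:\ x,x^+\in Q'\}}\int\frac{(P_{x^+}-P_x)^2}{\bar P}\,d\zeta\,dx\le C(1+S)^d\,\epsilon H\tau^{-(d+1)/2}.$$

*Proof.* Let $Z=-\tau^{-1}\sum_js_jz(\zeta_j)$, where $z(\zeta_j)$ is the contract component. Then $P_x=P_0\exp(x\cdot Z-\Lambda(x))$ for a smooth convex function $\Lambda$ on $\mathbb R^d$. Its gradient is $\mathbb E_xZ$, and its Hessian is $I(x)=\operatorname{Cov}_xZ$. Define $A(x)=\det(\mathrm{Id}+I(x))$.

*Step 1: two integral bounds.* The gradient lies in a box with $d-1$ sides of length $S/\tau$ and last side of length $2SH/\tau$. The map $x\mapsto x+\nabla\Lambda(x)$ is injective and has Jacobian $A$. Since $\tau\le H\le1$,

$$\int_QA\le\Big(1+\frac S\tau\Big)^{d-1}\Big(1+\frac{2SH}\tau\Big)\le\frac{2(1+S)^dH}{\tau^d},\qquad\int_QI_{dd}\le\frac{2SH}\tau. \tag{16}$$

The second bound follows by integrating $\partial_d^2\Lambda$ along the last coordinate.

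*Step 2: local divergence.* Each $P_x$ is log-concave, so $X=v\cdot(Z-\mathbb E_xZ)$ is log-concave or zero. A centred log-concave variable with variance $\sigma^2$ satisfies $\mathbb P(|X|>u\sigma)\le e^{1-u}$ (Lovász & Vempala, 2007). For $\sigma\le1/2$, it follows that $\mathbb Ee^X\le1+\frac12\mathbb E[X^2e^{|X|}]\le1+C\sigma^2$. Hence

$$\mathrm{KL}(P_x\|P_{x+v})=\log\mathbb E_xe^X\le C\,v^\top I(x)v\qquad\text{if }v^\top I(x)v\le\tfrac14. \tag{17}$$

The squared Hellinger distance is symmetric, at most two, and at most the KL divergence. For both $\tilde x=x$ and $\tilde x=x^+$, we obtain

$$\int\big(\sqrt{P_{x^+}}-\sqrt{P_x}\big)^2d\zeta\le C\min\{1,\epsilon^2I_{dd}(\tilde x)\}\le C\epsilon\sqrt{I_{dd}(\tilde x)}. \tag{18}$$

*Step 3: posterior height.* For $x\in Q'$, let $\mathcal E=\{v:v^\top(\mathrm{Id}+I(x))v\le1/16\}$. This ellipsoid is symmetric, has volume $cA(x)^{-1/2}$, and satisfies $x+\mathcal E\subseteq Q$. Equation 17 and Jensen's inequality give

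$$\bar P\ge\int_{\mathcal E}P_{x+v}\,dv=P_x\int_{\mathcal E}e^{v\cdot(Z-\mathbb E_xZ)-\mathrm{KL}(P_x\|P_{x+v})}dv\ge\frac{c\,P_x}{\sqrt{A(x)}}. \tag{19}$$

*Step 4: combination.* Apply $(a-b)^2\le2(a+b)(\sqrt a-\sqrt b)^2$, followed by equations 19 and 18. The inner integral in the lemma is at most

$$C\epsilon\Big(\sqrt{A(x)I_{dd}(x)}+\sqrt{A(x^+)I_{dd}(x^+)}\Big).$$

Integrate over $x$, then apply the Cauchy–Schwarz inequality and equation 16. □

### C.3 A hidden profitable band

Write $\mathsf D\phi(u)=\phi(u)-\phi(u-1)$. Set $\phi_0=2^{-d-2}\mathsf D^d\mathbf 1_{[-1,0)}$ and $\phi=\mathsf D\phi_0$. Both are supported in $[-1,d+1]$. Also $|\phi|\le1/2$ and $\int_{-\infty}^0\phi=2^{-d-2}$. The Fourier transform satisfies $|\widehat\phi_0(\xi)|\le C\min\{1,|\xi|^d\}$, so $|\widehat\phi_0(\xi)|^2\le C|\xi|^{d-1}$.

Draw $\nu$ uniformly from $[0,1/(16d)]^{d-1}$ and $q$ uniformly from $[3/2,13/8]$. Define

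$$\psi(x)=\mathbf 1\{\alpha\in[5/4,7/4]^{d-1}\}\ \phi\Big(\frac{\mu+\nu\cdot\alpha-q}\epsilon\Big),$$

and define $\psi_0$ in the same way from $\phi_0$. For $\epsilon\le1/(8d+16)$, every $x$ in the support of $\psi_0$ has $x,x^+\in Q'$.

The single offer $(p,b,t)=(q,\nu,1)/2$ attracts exactly the types with $\mu+\nu\cdot\alpha\le q$. Consequently,

$$\sup_\pi J_\psi(\pi)\ge c_1\epsilon \tag{20}$$

for some $c_1>0$ depending only on $d$.

**Lemma 4.** *For every $g\in L^2(Q)$,*

$$\mathbb E_{\nu,q}\langle g,\psi\rangle^2\le C\epsilon^{d+1}\int_{\{x:\ x,x^+\in Q'\}}(g(x)-g(x^+))^2\,dx.$$

*Proof.* Let $\tilde g(x)=(g(x)-g(x^+))\mathbf 1\{x,x^+\in Q'\}$. Then

$$\langle g,\psi\rangle=\langle\tilde g,\psi_0\rangle=\int\tilde g(x)\,\phi_0\Big(\frac{\mu+\nu\cdot\alpha-q}\epsilon\Big)dx.$$

The prior density is bounded, so we may integrate the square of the last expression over all $(\nu,q)\in\mathbb R^d$. Plancherel's identity in $q$ bounds the result by

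$$C\iint|\widehat{\tilde g}(\xi\nu,\xi)|^2\,\epsilon^2|\widehat\phi_0(\epsilon\xi)|^2\,d\xi\,d\nu\le C\epsilon^{d+1}\iint|\widehat{\tilde g}(\xi\nu,\xi)|^2|\xi|^{d-1}\,d\nu\,d\xi.$$

Substituting $\nu'=\xi\nu$ and using Plancherel's identity again gives $C\epsilon^{d+1}\|\tilde g\|_2^2$. □

### C.4 Conclusion

Let $\mathbb P^\psi$ be the law of the augmented ideal log, and let $\mathbb P^0$ be its law when $\psi=0$. Given an interview, the law of $\zeta$ does not depend on $\psi$. The conditional mean of $Y$ given $\zeta$ is $\bar\psi=\langle P_\cdot(\zeta),\psi\rangle/\bar P(\zeta)$, which lies in $[-1/2,1/2]$. The KL divergence from a fair sign is $-\frac12\log(1-\bar\psi^2)\le\bar\psi^2$.

Apply Lemma 4 to $x\mapsto P_x(\zeta)$, then Lemma 3 and equation 15. For any interview, one applicant contributes at most $C\epsilon^{d+2}H\tau^{-(d+1)/2}$ to the divergence, averaged over the prior. The chain rule averages interviews under $\mathbb P^0$, which does not depend on $(\nu,q)$. Even with adaptation across applicants,

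$$\mathbb E_{\nu,q}\,\mathrm{KL}(\mathbb P^0\|\mathbb P^\psi)\le CN\epsilon^{d+2}H\tau^{-(d+1)/2}.$$

Choose $\epsilon=c_2(\tau^{(d+1)/2}/(NH))^{1/(d+2)}$. This is at most $c_2$ because $\tau\le H\le1$. For small $c_2$, Pinsker's inequality puts the joint law of $\psi$ and the log within total variation $1/10$ of the product of the prior and $\mathbb P^0$.

For any fixed policy, $J_\psi(\pi)=\langle p_\pi,\psi\rangle$ with $0\le p_\pi\le1$. Lemma 4 and Markov's inequality give

$$\mathbb P_{\nu,q}\big(J_\psi(\pi)\ge c_1\epsilon/2\big)\le C\epsilon^{d-1}\le1/10$$

for small $c_2$. The same bound holds for the selected policy under the product law.

Passing to the ideal joint law and then to the actual rule costs $1/10$ each. By equation 20, the regret is at least $c_1\epsilon/2$ with probability at least $7/10$. Substituting $\tau$ and using $(d+1)/(2d+4)\le1/2$ proves the lower bound. □

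## D PROOF OF THE UPPER BOUND IN THEOREM 3

Write $\epsilon=\epsilon_*$. We may assume that $\epsilon$ is below a small constant. Then $\eta\le H\epsilon$, and no applicant picks exit in the interview below.

### D.1 A coarse report identifies the relevant facets

**Lemma 5.** *Fix $G\in\mathcal G$ and $r>0$. There are at most $m+2$ nonconstant affine functions $f$, each vanishing somewhere on $Q$, coefficients $\theta_f:Q\to\{-1,0,1\}$, and an exceptional set of volume at most $Cr^2$ such that*

$$\mathbf 1_G(x)=\tfrac12\sum_f\theta_f(y)\operatorname{sgn}f(x)$$

*whenever $x,y\in Q$, $|x-y|\le r$, and $x$ is not exceptional.*

*Proof.* The empty set is trivial. Otherwise discard constraints whose boundaries miss $Q$. A union bound on the sphere gives a unit vector whose inner product with each of the at most $m$ unit normals has absolute value at least $c$. Write $x=(x',u)$, where $u$ is the coordinate along that vector.

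Each constraint now reads $u\le B(x')$ or $u\ge B(x')$, with $B$ affine and $|\nabla B|\le C$. Add one constant upper and one constant lower constraint that support $Q$. Given $y$, let $B^+$ be the lowest upper graph at $y'$ and $B^-$ the highest lower graph. Consider

$$\mathbf 1\{B^+(y')>B^-(y')\}\,\big(\mathbf 1\{u\le B^+(x')\}-\mathbf 1\{u\le B^-(x')\}\big). \tag{21}$$

Off the graphs, this has the required form with $f=B(x')-u$. When $x'=y'$, it is exactly the indicator that all constraints hold.

Now let $x$ lie on no graph. Suppose that, at $y'$, each graph passing below $x$ lies strictly below each graph passing above $x$. Then some point $(y',\tilde u)$ is on the same side of every graph as $x$. Both equation 21 and the constraints depend only on these sides, so equation 21 equals $\mathbf 1_G(x)$.

Otherwise, some pair has $B_1(x')<u<B_2(x')$ and $B_1(y')\ge B_2(y')$. This gives $0<(B_2-B_1)(x')\le r|\nabla(B_2-B_1)|$. Hence $x'$ lies in a fixed slab of width $r$, and $u$ lies in an interval of length at most $Cr$ determined by $x'$. The union over pairs has volume at most $Cr^2$ in $Q$. □

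### D.2 The interview

**Round 1.** Set $s_1=1/2$ and $a_1=0$. Let $\|v\|_H^2=\sum_{i<d}v_i^2+Hv_d^2$. A report $y\in Q$ corresponds to the bet $\frac\gamma2(\|x-y_0\|_H^2-\|x-y\|_H^2)$. Its loss is $\frac\gamma4\|x-y\|_H^2$, so

$$|x_i-y_i|\le C\sqrt\eta\quad(i<d),\qquad|x-y|^2\le C\eta/H\le C\epsilon. \tag{22}$$

**Round 2.** Set $s_2=a_2=1/2$, $n=\lfloor H\epsilon/\eta\rfloor\ge1$, and $\epsilon'=2\epsilon/\gamma$. Define two finite sets.

- The set $\Omega\subset[-1,1]^d$ contains the vectors whose first $d-1$ coordinates are multiples of $\epsilon/\sqrt\eta$ and whose last coordinate is zero or $\pm2^{-i}$ with $2^{-i}\ge\epsilon$.
- The set $\mathcal W$ contains the widths $2d,d,d/2,\dots$, down to the one $w_0\in[\epsilon',2\epsilon')$.

Draw $n$ independent *probes* $(\omega_i,w_i,q_i)$ uniformly from $\Omega\times\mathcal W\times[-4d,4d]$. They are shown only in round 2, so they are independent of $y$. The applicant picks signs $\sigma_{i,\pm}$, corresponding to the bet

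$$\frac h{2n}\sum_{i=1}^n\sum_\pm\sigma_{i,\pm}\,(\omega_i\cdot x-q_i\pm w_i).$$

A wrong sign loses $\frac h{2n}|\omega_i\cdot x-q_i\pm w_i|$, and $2n\eta/h\le\epsilon'$. The signs for a probe therefore yield a declared indicator $\iota$ of the event $|\omega\cdot x-q|\le w$. It is correct unless $\big||\omega\cdot x-q|-w\big|\le\epsilon'$.

Put $K=|\Omega||\mathcal W|$. The definition of $\epsilon$ gives

$$\frac K{Nn}\le C\log^2N\left[\frac\eta{NH\epsilon}+\frac{\eta^{(d+1)/2}}{NH\epsilon^d}\right]\le C\epsilon^2\log^2N. \tag{23}$$

### D.3 A score for each facet

Fix $\ell$ and $G\in\mathcal G_N$. Apply Lemma 5 with $r^2=C\epsilon$. Up to error $C\epsilon$, it remains to estimate $\mathbb E[Y(z^\ell)\theta_f(y)\operatorname{sgn}f(x)]$ for each $f$.

Rescale $f$ by a positive factor so that $1/2<\|\nabla f\|_\infty\le1$ and $|\partial_df|$ is zero or a power of two. By equation 22, some $\omega_f\in\Omega$ satisfies $|(\nabla f-\omega_f)\cdot(x-y)|\le C\epsilon$ for every applicant. Define

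$$q_f=\omega_f\cdot y-f(y),\qquad v=\omega_f\cdot x-q_f.$$

The number $q_f$ is observed. Moreover $|v-f(x)|\le C\epsilon$, and so $|v|\le2d$.

Let $\chi_w=1$ for $w=2d$ and $\chi_w=1/2$ for the other widths. The score of a probe is

$$\Psi=\frac{8dK\chi_w}{w}\,\mathbf 1\{\omega=\omega_f\}\,\mathbf 1\{|q-q_f|\le w\}\operatorname{sgn}(q-q_f)\,\iota.$$

Let $\Psi^*$ be the same score with the true indicator in place of $\iota$. Let $\bar\Psi$ be obtained by dropping the sign and replacing $\iota$ by $\mathbf 1\{||\omega\cdot x-q|-w|\le\epsilon'\}$. Then $|\Psi-\Psi^*|\le\bar\Psi$. Neither $\Psi^*$ nor $\bar\Psi$ depends on the second-round answers.

Write $\operatorname{clip}$ for projection onto $[-1,1]$. Integrating over $q$ gives

$$\mathbb E[\Psi^*\mid x,y]=\sum_{w\in\mathcal W}\chi_wT(v/w),\qquad T(u)=\operatorname{sgn}(u)\,\big(1-\big||u|-1\big|\big)_+.$$

Now $\frac12T(u)=\operatorname{clip}(u)-\operatorname{clip}(u/2)$, and $T(u)=\operatorname{clip}(u)$ for $|u|\le1$. The sum telescopes:

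$$\mathbb E[\Psi^*\mid x,y]=\operatorname{clip}(v/w_0). \tag{24}$$

This equals $\operatorname{sgn}f(x)$ unless $|f(x)|\le C\epsilon$.

Both $\Psi^*$ and $\bar\Psi$ vanish unless $|v|\le3w$, which implies $|f(x)|\le C_1w$ for a constant $C_1$. Put $\Xi(x)=\sum_ww^{-1}\mathbf 1\{|f(x)|\le C_1w\}$. Integrating over $q$ again gives

$$\mathbb E[(\Psi^*)^2+\bar\Psi^2\mid x,y]\le CK\,\Xi(x),\qquad\mathbb E[\bar\Psi\mid x,y]\le C\epsilon\,\Xi(x),\qquad|\Psi^*|,\bar\Psi\le CK/\epsilon. \tag{25}$$

### D.4 Concentration

For each applicant put $U=4L\,\mathbf 1\{\text{measured at }z^\ell\}\,Y(z^\ell)\,\theta_f(y)$. The estimator is the average of $U\Psi$ over all $Nn$ applicant–probe pairs. Applicants who are not measured contribute zero.

By equation 14, $\mathbb E\,\Xi\le C\log N$. Also $0\le\Xi\le C/\epsilon\le C\sqrt N$. Bernstein's inequality shows that the sample average of $\Xi$ is at most $C\log N$ with high probability.

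Condition on all triples $(x,y,U)$, with this event holding. The probes remain independent. By equation 25 and Bernstein's inequality, with high probability the averages of $U\Psi^*$ and $|U|\bar\Psi$ differ from their conditional means by at most

$$C\left[\sqrt{\frac{K\log^2N}{Nn}}+\frac{K\log N}{Nn\epsilon}\right]\le C\epsilon\log^3N,$$

where we used equation 23. The conditional mean of the average of $|U|\bar\Psi$ is at most $C\epsilon\log N$. This controls all wrong answers, however they are correlated.

By equation 24, the conditional mean of the average of $U\Psi^*$ is the sample average of the bounded iid variables $U\operatorname{clip}(v/w_0)$. Hoeffding's inequality and equation 14 place it, with high probability, within $C(\epsilon+\sqrt{\log N/N})$ of $\mathbb E[Y(z^\ell)\theta_f(y)\operatorname{sgn}f(x)]$.

Summing over facets and applying Appendix A.1 gives $\mathfrak R_{\rm ff}\le C\epsilon\log^3N$. □
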